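\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times,enumitem,cite}

\def\reals{\mathbb{R}}
\def\bbeta{\bm{\beta}}
\def\bgam{\bm{\gamma}}
\def\beps{\bm{\epsilon}}
\def\bu{\bm{u}}
\def\bv{\bm{v}}
\def\by{\bm{y}}
\def\bD{\bm{D}}
\def\bI{\bm{I}}
\def\bR{\bm{R}}
\def\bU{\bm{U}}
\def\bX{\bm{X}}
\def\cC{\mathcal{C}}
\def\cM{\mathcal{M}}
\def\cS{\mathcal{S}}
\def\cV{\mathcal{V}}
\def\T{\top}
\def\bstar{\bbeta^\star}
\def\bhat{\widehat{\bbeta}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Recovery Proof for\\ Neumann Networks on Unions of Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Neumann network reconstructs an image from linear measurements by applying
one nonlinear block repeatedly and adding up the results. Gilton, Ongie, and
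Willett proved that, for images in a union of subspaces, an explicit piecewise
linear block gives an error that decays geometrically with the number of
blocks. Their proof solves a linear network first and then reduces the
nonlinear network to it. We give a direct proof from a single identity: each
image determines a line segment, and the block shrinks that segment toward one
of its endpoints by a fixed factor. Summing a geometric series then gives the
error exactly. The hypotheses, the network, and its constant are those of the
original theorem, and no auxiliary lemma is needed. The same identity covers
unrolled gradient descent and noisy measurements.
\end{abstract}

\section{Recovering Images Block by Block}

This paper concerns the recovery of an image $\bstar\in\reals^p$ from
measurements $\by=\bX\bstar$, where $\bX\in\reals^{m\times p}$ is known. In
problems such as inpainting and compressed sensing one has $m<p$, so the part
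of $\bstar$ in the null space of $\bX$ is unobserved and has to be supplied by
a model of the images.

The \emph{Neumann networks} of Gilton, Ongie, and Willett \cite{gow} put this
model into a map $R$, which is inserted into a truncated Neumann series for
$(\bX^\T\bX+R)^{-1}$. The series identity is unavailable when $R$ is nonlinear.
Even so, the main theorem of \cite{gow} shows that a particular piecewise
linear $R$ recovers every image in a suitable union of subspaces with error at
most $(1-\eta)^{B+1}\|\by\|$, where $\eta$ is the step size and $B$ the number
of blocks. \emph{Can this guarantee be read off from the action of one block?}
We show that it can. Specifically,
\begin{itemize}[leftmargin=*]
\item There is a segment $\bgam(t)$, $0<t\le1$, with the network input at
$\bgam(1)$, on which the nonlinear block acts by $t\mapsto(1-\eta)t$.
\item The theorem follows by adding $B+1$ points of this segment, and its bound
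holds with equality.
\item Once ties between subspaces are broken consistently, the same computation
gives the output of the network for every $\by$, and hence a bound under noise.
\end{itemize}

\section{Previous Work}

Three lines of work bear on the argument. We describe them to assign credit;
none of their results is assumed in the proofs.

\subsection{Reduction to a Linear Network}\label{sec:old}
The only earlier proof known to us is the one in the appendix of \cite{gow}. It
has two stages. The first, Lemma~1 there, treats one subspace and a matrix
$\bR$. An induction expresses each term of the series through all of its
predecessors, the resulting double sum is rearranged, and the relation
$\bR^2=0$ is used to eliminate the predecessors. The second stage runs another
induction, now on the nonlinear recursion, to show that all terms stay in one
cone on which $R$ is linear, so that the lemma applies.

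We keep two observations from \cite{gow}: the terms are combinations of the row
space and null space components of $\bstar$, and a nonzero multiple of
$\bX\bstar$ selects the correct linear piece. What shortens the proof is that
the two coefficients satisfy a fixed affine relation, so a single scalar
describes the state of the network.

\subsection{Null Space Learning}
Schwab, Antholzer, and Haltmeier \cite{sah} study estimators that add a learned
null space correction to a classical reconstruction. The map $R$ used in the
theorem of \cite{gow} also takes values in the null space, and
Corollary~\ref{cor:noise} shows that the whole network collapses to an
estimator of this general kind.

\subsection{Sampling from Unions of Subspaces}
Lu and Do \cite{ludo} characterize the measurement operators that are
invertible and stable on a union of subspaces. Blumensath
\cite[Section~2]{blum} bounds the error of least squares over such a union. We
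repeat his short argument when we treat noise.

\section{Neumann Networks}

We recall the construction of \cite{gow}, first the architecture and then the
choice of $R$. Throughout, $B\ge1$ is an integer, $\eta\in(0,1)$, and
$q=1-\eta$. Norms are Euclidean.

\subsection{Network Architecture}
A map $R:\reals^p\to\reals^p$ defines a block $F$ and a Neumann network
estimator $\bhat$ by
\begin{equation}\label{eq:net}
F(\bbeta)=\bbeta-\eta\bigl(\bX^\T\bX\bbeta+R(\bbeta)\bigr),
\qquad
\bhat(\by)=\sum_{j=0}^B F^j(\eta\bX^\T\by),
\end{equation}
where $F^j$ is the $j$-fold composition. Unrolled gradient descent is built
from the same block. It returns $\bbeta^{(B)}$, where
\begin{equation}\label{eq:gd}
\bbeta^{(0)}=\eta\bX^\T\by,\qquad
\bbeta^{(j+1)}=F(\bbeta^{(j)})+\bbeta^{(0)}.
\end{equation}

\subsection{The Piecewise Linear Component}\label{sec:R}
Let $\cM=\cS_1\cup\dots\cup\cS_K$, where the subspace $\cS_k$ has orthonormal
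basis $\bU_k\in\reals^{p\times r}$ and $\cV_k=\spn(\bX\bU_k)$ has dimension
$r$. The oracle estimator for $\cS_k$ is the matrix
\[
\bD_k=\bU_k(\bU_k^\T\bX^\T\bX\bU_k)^{-1}\bU_k^\T\bX^\T .
\]
Since $\bD_k\bX\bU_k=\bU_k$, we have $\bD_k\bX\bbeta=\bbeta$ for
$\bbeta\in\cS_k$. Let
\[
\cC_k=\{\bbeta\in\reals^p:\dist(\bX\bbeta,\cV_k)<\dist(\bX\bbeta,\cV_\ell)
\text{ for all }\ell\ne k\},
\]
and define
\begin{equation}\label{eq:R}
R^*(\bbeta)=-c\,(\bI-\bX^\T\bX)\bD_k\bX\bbeta
\quad\text{for }\bbeta\in\cC_k,
\qquad
\frac1c=\eta\sum_{j=0}^B(1-q^j).
\end{equation}
The constant $c$ is positive and depends only on $\eta$ and $B$.\footnote{It
equals the constant $c_{\eta,B}$ chosen in the appendix of \cite{gow}:
substituting $1-q^j=\eta\sum_{i<j}q^i$ gives
$1/c=\eta^2\sum_{i=0}^{B-1}(B-i)q^i$. Our proof does not use this second form.}
Points at which the smallest distance is tied lie in no $\cC_k$. There $R^*$
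may take any values, subject only to $R^*(0)=0$; in particular, tied points may
be assigned to the linear pieces in any way.

\section{Theory}

We first state the recovery theorem and its analogue for gradient descent, and
then turn to noise. The proofs are in the Appendix.

\subsection{Images Observed Exactly}

The following is Theorem~1 of \cite{gow}. We state it with the exact error,
which also emerges from the original proof.

\begin{theorem}\label{thm:main}
Suppose that $\bX$ has orthonormal rows, that $\dim\cV_k=r$ for every $k$, and
that $\cV_k\cap\cV_\ell=\{0\}$ whenever $k\ne\ell$. Then for every
$\bstar\in\cM$ the estimator \eqref{eq:net} with $R=R^*$ satisfies
\[
\bhat(\bX\bstar)=\bstar-(1-\eta)^{B+1}\bX^\T\bX\bstar .
\]
In particular, $\|\bhat(\bX\bstar)-\bstar\|=(1-\eta)^{B+1}\|\bX\bstar\|$.
\end{theorem}

To see the idea, split $\bstar=\bu+\bv$ into its row space and null space
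components. The network starts at $\eta\bu$, and each block moves a fraction
$\eta$ of the remaining way toward $\eta c\bv$. In the sum of the points
visited, the weights on $\bu$ form a geometric series, and $c$ is the number
that makes the weights on $\bv$ add up to one.

The gradient descent iterates are the partial sums of the same points. This
recovers Corollary~1 of \cite{gow}.

\begin{corollary}\label{cor:gd}
In the setting of Theorem~\ref{thm:main}, the iteration \eqref{eq:gd} with
$\by=\bX\bstar$ gives $\bbeta^{(B)}=\bhat(\by)$, and so has the same error.
\end{corollary}

\subsection{Images Observed with Noise}

Noisy measurements are left as an open question in \cite{gow}. They can produce
ties, so we now fix a rule. Let $k(\by)$ be the smallest index minimizing
$\dist(\by,\cV_k)$, put $D(\by)=\bD_{k(\by)}\by$, and complete \eqref{eq:R} by
\begin{equation}\label{eq:ties}
R^*(\bbeta)=-c\,(\bI-\bX^\T\bX)D(\bX\bbeta)
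\qquad\text{for all }\bbeta\in\reals^p .
\end{equation}

\begin{corollary}\label{cor:noise}
Suppose that $\bX$ has orthonormal rows and that $\dim\cV_k=r$ for every $k$.
With $R=R^*$ as in \eqref{eq:ties}, for every $\by\in\reals^m$,
\begin{equation}\label{eq:closed}
\bhat(\by)=(1-q^{B+1})\bX^\T\by+(\bI-\bX^\T\bX)D(\by).
\end{equation}
If moreover $\bX$ is injective on $\cM$, there is an $\alpha>0$ with
$\|\bX(\bbeta-\bbeta')\|\ge\alpha\|\bbeta-\bbeta'\|$ for all
$\bbeta,\bbeta'\in\cM$, and for all $\bstar\in\cM$ and $\beps\in\reals^m$,
\begin{equation}\label{eq:noise}
\|\bhat(\bX\bstar+\beps)-\bstar\|
\le q^{B+1}\|\bX\bstar\|+(1+2/\alpha)\|\beps\| .
\end{equation}
\end{corollary}

With $\beps=0$, this gives the error bound of Theorem~\ref{thm:main} with the
intersection hypothesis weakened to injectivity on $\cM$, which allows the
subspaces to overlap. Injectivity is necessary for arbitrarily accurate
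recovery of all of $\cM$, since two images with the same measurements receive
the same estimate.

\section{Discussion and Conclusions}

The proof of Theorem~\ref{thm:main} evaluates the nonlinear block once and sums
one geometric series. Compared with the argument in Section~\ref{sec:old}, it
has no preliminary linear case, no recursion through earlier terms, no double
sum, and no appeal to nilpotency. It also needs no separate induction to keep
the terms in one region, because the whole segment lies in that region from the
outset.

The result still concerns the explicit map $R^*$ and a matrix $\bX$ with
orthonormal rows. It does not address whether training finds $R^*$. For a
general $\bX$, different singular directions contract at different rates, and
the terms need not lie on a segment.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

Orthonormality of the rows means that $\bX\bX^\T=\bI$. Hence
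$\bX(\bI-\bX^\T\bX)=0$ and $\|\bX^\T\by\|=\|\by\|$.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\bstar\in\cS_k$ and $\by=\bX\bstar$, so that $\bD_k\by=\bstar$. If
$\by=0$, then $\bstar=0=\bhat(\by)$. Otherwise put $\bu=\bX^\T\by$ and
$\bv=\bstar-\bu=(\bI-\bX^\T\bX)\bstar$, and consider the segment
\[
\bgam(t)=\eta t\,\bu+\eta c\,(1-t)\,\bv,\qquad 0<t\le1 .
\]
The vector $\bX\bgam(t)=\eta t\,\by$ is a nonzero element of $\cV_k$, so it
lies in no other $\cV_\ell$. Thus $\bgam(t)\in\cC_k$, and \eqref{eq:R} gives
$R^*(\bgam(t))=-c\,\eta t\,\bv$. Therefore
\begin{equation}\label{eq:key}
F(\bgam(t))=\bgam(t)-\eta^2t\,(\bu-c\bv)=\bgam(qt).
\end{equation}
The network input is $\eta\bX^\T\by=\bgam(1)$, so by the definition of $c$,
\begin{equation}\label{eq:sum}
\bhat(\by)=\sum_{j=0}^B\bgam(q^j)
=\Bigl(\eta\sum_{j=0}^Bq^j\Bigr)\bu
+\Bigl(\eta c\sum_{j=0}^B(1-q^j)\Bigr)\bv
=(1-q^{B+1})\bu+\bv .
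\end{equation}
This equals $\bstar-q^{B+1}\bu$, and $\|\bu\|=\|\bX\bstar\|$. \qed

\subsection{Proof of Corollaries~\ref{cor:gd} and~\ref{cor:noise}}

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
Keep the notation above. If $\by=0$, all iterates vanish. Otherwise $\bX$ maps
any nonempty finite sum of points $\bgam(t)$ to a positive multiple of $\by$.
Every such sum therefore lies in $\cC_k$, where $F$ agrees with a linear map.
By \eqref{eq:key},
\[
F\Bigl(\sum_{i=0}^j\bgam(q^i)\Bigr)+\bgam(1)=\sum_{i=0}^{j+1}\bgam(q^i).
\]
So the partial sums of \eqref{eq:sum} obey the recursion \eqref{eq:gd}, with
the same initial value.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Given any $\by$, define $\bgam$ as above with $\bu=\bX^\T\by$ and
$\bv=(\bI-\bX^\T\bX)D(\by)$. Again $\bX\bgam(t)=\eta t\,\by$. Positive scaling
does not change $k(\by)$, so \eqref{eq:ties} gives
$R^*(\bgam(t))=-c\,\eta t\,\bv$. Hence \eqref{eq:key} and \eqref{eq:sum} hold
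as written, which proves \eqref{eq:closed}.

Now let $\bX$ be injective on $\cM$. Each element of $\cS_k+\cS_\ell$ is a
difference of two points of $\cM$, so $\bX$ is injective on each of these
finitely many subspaces. It is therefore bounded below on all of them by a
common $\alpha>0$.

Let $\by=\bX\bstar+\beps$. Since $\bX\bD_k$ is the orthogonal projector onto
$\cV_k$, the vector $\bX D(\by)$ is a nearest point to $\by$ in $\bX\cM$. Thus
$\|\by-\bX D(\by)\|\le\|\beps\|$, and so
$\|\bX(D(\by)-\bstar)\|\le2\|\beps\|$. As $D(\by)\in\cM$, it follows that
$\|D(\by)-\bstar\|\le2\|\beps\|/\alpha$. Finally, \eqref{eq:closed} gives
\[
\bhat(\by)-\bstar=-q^{B+1}\bX^\T\bX\bstar+(1-q^{B+1})\bX^\T\beps
+(\bI-\bX^\T\bX)\bigl(D(\by)-\bstar\bigr).
\]
Because $\bI-\bX^\T\bX$ is an orthogonal projector, the triangle inequality
yields \eqref{eq:noise}.
\end{proof}

\end{document}
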